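# Minimax Estimation of Causal Peer Effects without a Valid Negative Control Exposure under Gaussian Network Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Double negative controls can remove unmeasured network confounding from a two-wave study of peer effects without auxiliary data. The ego's baseline behavior is the negative control outcome, and the baseline behaviors of distant units are the negative control exposures. This design requires influence to stop at a known network distance. We determine how far that requirement can be relaxed when the baseline behaviors are jointly Gaussian, have a well-conditioned covariance, and measure a scalar confounder with independent errors. Every unit may affect every other through smooth, unit-specific responses, subject to a bound on the total influence each unit receives.

For every network, we find the minimax risk for the average causal peer effect up to constant factors. When neighborhoods grow subexponentially and covariances decay geometrically, no estimator reduces the worst-case confounding bias by more than a constant factor. On bounded-degree expanders, there are finite-range confounders whose bias can be removed at a polynomial rate. For covariances that are polynomials in the adjacency matrix, we obtain a sharp threshold for consistency on locally tree-like regular networks and the exact minimax exponent on random regular networks. That exponent takes every value in $(0,1/2)$.

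## 1 Introduction

Connected people may behave alike because they influence one another, or because they share traits and surroundings that the analyst does not see (Shalizi and Thomas, 2011). Egami and Tchetgen Tchetgen (2021), hereafter ET, showed that a negative control outcome (NCO) and a negative control exposure (NCE) together separate these explanations. One of their designs needs only two waves of the behavior under study. The ego's baseline value is the NCO, and the baseline values of units beyond some distance $\tilde s$ are the NCEs.

This design places two opposing demands on distant units. They must have no effect on the ego, yet they must carry information about the ego's confounder. ET point out in their Section 6 that influence may reach beyond direct peers, because it travels quickly or because ties go unrecorded. Their remedy is to move the NCEs farther away. That remedy is unavailable when there is no distance at which influence is known to stop.

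In this paper, we ask what can be learned in that case. We replace the bound on the *range* of influence with a bound on its *total size*. Influence need not decay with distance or follow recorded ties, and we assume no exposure mapping or shared bridge function. In exchange, we take the baseline to be Gaussian with a scalar confounder, as it is in ET's simulations.

Our contribution has three parts. First, we determine the minimax risk on every network up to constants. If the average degree is $o(n)$, the answer to whether consistent estimation is possible lies in the regression of an ego's baseline on all other baselines. Consistency holds exactly when, for most egos, the net weight on peers is a vanishing share of the total absolute weight.

Second, we show that ET's range restriction cannot be relaxed in this way in two common settings. These are spatial networks with geometrically decaying dependence, and Gaussian homophily on any network. In both, there are two models with identical observed laws whose peer effects differ by a constant fraction of the worst-case confounding bias.

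Third, we show that the restriction can be dropped on expanding networks for suitable confounders of finite range. For example, let each unit share a standard normal shock with its peers, and let the baseline noise have variance one. On a square lattice, the peer effect cannot be consistently estimated. On a random network of the same degree, the minimax error is $n^{-\kappa+o(1)}$ with $\kappa\approx0.23$.

Section 2 gives the results for arbitrary networks. Section 3 evaluates them for several classes of networks. Section 4 shows how far from the ego the NCEs must be taken, and Section 5 concludes. All proofs are in the supplementary materials.

### Related Literature

ET's method builds on the proximal identification results of Miao et al. (2018). The closest work on invalid proxies is Rakshit et al. (2025), which adapts the invalid-instrument analysis of Kang et al. (2016). Our Lemma 1 is a network counterpart of their reduced-form identity. Their methods need some candidates to be exactly valid, typically a majority. Kolesár et al. (2015) allow every instrument to be invalid, but require the direct effects to be uncorrelated with the first stage. We impose neither condition.

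The duality between bias and variance in Theorem 2 follows Donoho (1994) and Armstrong and Kolesár (2021). The idea of separating a concentrated causal signal from diffuse confounding appears in Ćevid et al. (2020). There, a few confounders affect many variables. In our examples the confounding is local, and the geometry of the network makes it diffuse.

Sävje et al. (2021) and Leung (2022) allow unknown or unlimited interference when treatment is randomized. Hayes and Levin (2024), Wang and Jadbabaie (2025), and Canen and Chadha (2026) study collinearity and weak instruments in the linear-in-means model, where the form of influence is known.

We also draw on work about inverses of localized matrices. The decay estimate behind Theorem 4.1 is classical (Combes and Thomas, 1973; Demko et al., 1984; Jaffard, 1990). Such inverses are known to lose summability on trees (Tessera, 2009), and the ellipse in Theorem 6 is the known $\ell^1$ spectrum of the regular tree (see Kamber, 2016). Our additions are the statistical consequences and the estimates on finite networks. The exact exponent requires estimates at distances far beyond those at which neighborhoods are trees.

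## 2 Peer Effects of Unlimited Range

### 2.1 Notation and Definitions

We observe $n$ units in an undirected network with adjacency matrix $G$, where $G_{ii}=0$. We condition on the network throughout. Let $d_n(i,j)$ be network distance, $\mathcal N(i;s)=\{j:d_n(i,j)=s\}$, and $\bar d$ the average degree. The vectors $Y_1,Y_2\in\mathbb R^n$ contain the behaviors at baseline and follow-up. We treat their means as known and subtracted.

For a matrix $M$, we write $M_i$ for its $i$th row, $\|M\|$ for its operator norm, and $\|M\|_F$ for its Frobenius norm. We also write $\langle M,N\rangle=\sum_{ij}M_{ij}N_{ij}$. Fix a constant $L\ge1$.

**Assumption 1 (Gaussian Baseline).** $Y_{i1}=U_i+\varepsilon_i$, where $U$ is an unobserved centered Gaussian vector. The errors $\varepsilon_i\sim\mathsf{Normal}(0,\sigma_i^2)$ are independent of each other and of $U$. Moreover, $\sigma_i^2\ge1/L$, and $S=\mathrm{Var}(Y_1)$ satisfies $\|S\|\le L$.

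Under this assumption, $Y_{i1}$ is independent of the other baselines given $U_i$. This is the condition under which ET use it as an NCO. Define
$$K=S^{-1},\qquad D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2),$$
and note that $\|K\|\le L$.

Let $Y_{i2}(y)$ be the potential outcome when the whole baseline vector is set to $y$. The observed outcome is $Y_{i2}=Y_{i2}(Y_1)$.

**Assumption 2 (Responses).** $Y_{i2}(y)=F_i(y,U_i)+e_i$, with $\mathbb E Y_{i2}=0$, and the following hold.

1. (Latent Ignorability). $\mathbb E(e\mid U,Y_1)=0$ and $\|\mathrm{Var}(e\mid U,Y_1)\|\le L$.
2. (Smoothness). The map $(y,u)\mapsto\{F_i(y,u_i)\}_{i\le n}$ is continuously differentiable, and its Jacobian has operator norm at most $L$.
3. (Bounded Total Influence). The average effects $T_{ij}=\mathbb E\{\partial F_i(Y_1,U_i)/\partial y_j\}$ satisfy $\sum_j|T_{ij}|\le L$ for every $i$.

Our target is the average causal peer effect (ACPE) in derivative form,
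$$\tau=\frac1n\sum_{i=1}^n\sum_{j\in\mathcal N(i;1)}T_{ij}=\frac1n\langle G,T\rangle .$$
It is the average rate at which an ego's outcome changes when all of that ego's peers raise their baseline behavior by the same amount.

**Example (Linear Higher-order Effects).** Let $\bar Y_{is}$ be the mean baseline over $\mathcal N(i;s)$, and suppose
$$Y_{i2}=\sum_{s\ge0}\tau_s\bar Y_{is}+\beta U_i+e_i .$$
If no unit is isolated, then $\tau=\tau_1$, the coefficient that ET estimate. Their Lemma 3 requires $\tau_s=0$ for $s\ge\tilde s$. Assumption 2.3 holds as soon as $\sum_s|\tau_s|\le L$. $\Box$

Fix the network and the law of $(U,\varepsilon)$, and let the responses range over Assumption 2. Define
$$\mathsf{Risk}_n=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|,$$
where the infimum is over all functions of $(Y_1,Y_2)$. Define $\mathsf{Gap}_n$ as the supremum of $|\tau-\tau'|$ over pairs of models that give the same law to $(Y_1,Y_2)$.

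Our lower bounds therefore hold even if the baseline law is known. Theorem 3 gives an upper bound when it is unknown.

### 2.2 Identification Challenge

Under Assumption 2, every $Y_{j1}$ may affect the ego's outcome, and every $Y_{j2}$ may be affected by the ego's NCO. No observed variable need be a valid NCE. The next lemma shows how causal effects and confounding combine in the regression of follow-up on baseline.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\beta_i=\mathbb E\{\partial F_i(Y_1,U_i)/\partial u_i\}$. Then $|\beta_i|\le L$, and*
$$\mathbb E(Y_2Y_1^\top)K=T+\mathrm{diag}(\beta)(I-DK).\tag{1}$$

Apart from a diagonal term, confounding adds an unknown multiple of $K_i$ to the row $T_i$. The row $K_i$ is also the first stage for the NCO on all $n-1$ candidate NCEs, since
$$\mathbb E(Y_{i1}\mid Y_{j1},\,j\ne i)=-\sum_{j\ne i}K_{ij}Y_{j1}/K_{ii}.$$
We summarize this row by
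$$b_i=\sum_{j\in\mathcal N(i;1)}K_{ij},\qquad \Lambda_i=\sum_{j=1}^n|K_{ij}|,\qquad x_i=\frac{|b_i|}{\Lambda_i}\in[0,1],$$
and write $\bar x=n^{-1}\sum_ix_i$. The quantity $b_i$ measures how strongly confounding distorts the effect of peers. The quantity $\Lambda_i$ measures how much total influence would be needed to imitate that confounding.

### 2.3 Identification with Invalid Negative Control Exposures

For a nonrandom matrix $M$, define
$$Z=MKY_1,\qquad \hat\tau(M)=\frac1n\sum_{i=1}^nY_{i2}Z_i .$$
By Lemma 1 and Assumption 2.3,
$$|\mathbb E\hat\tau(M)-\tau|\le\frac1n\sum_{i=1}^n\Big\{2L\|M_i-G_i\|_\infty+L^2|(MK)_{ii}|\Big\}.\tag{2}$$
The choice $M=G$ makes no correction for confounding. Its bias is at most $L^2n^{-1}\sum_i|b_i|$.

Consider instead
$$M^\circ_{ij}=G_{ij}-\frac{b_i}{\Lambda_i}\,\mathrm{sgn}(K_{ij}).\tag{3}$$
Then $(M^\circ K)_{ii}=0$, so $Z_i$ combines only the baselines of other units and acts as a synthetic NCE. When $\Lambda_i$ is large, the correction is spread so thinly that a bounded amount of influence cannot distort it much. Up to constants, this choice attains the limit of identification.

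**Theorem 1.** *Under Assumptions 1 and 2, on every network,*
$$\frac{\bar x}{2L^{3/2}}\le\mathsf{Gap}_n\le4L\bar x .$$
*The lower bound is attained by two linear models whose errors $e_i$ are independent standard normal.*

### 2.4 Estimation

To account for sampling error, define the convex criterion
$$\Phi_K(M)=\frac1n\Big\{\sum_i\|M_i-G_i\|_\infty+\sum_i|(MK)_{ii}|+\|M\|_F\Big\},$$
and let $\omega_n=\min_M\Phi_K(M)$.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,C>0$ depending only on $L$ such that, on every network,*
$$c\,\omega_n\le\mathsf{Risk}_n\le C\omega_n .$$
*The upper bound is attained by $\hat\tau(M)$ for any minimizer $M$ of $\Phi_K$. Moreover,*
$$\frac{\bar x}{L}\le\omega_n\le\Big(\frac{\bar d}{n}\Big)^{1/2}+2\Big(\frac1n\sum_ix_i^2\Big)^{1/2}.\tag{4}$$
*In particular, if $\bar d=o(n)$, then $\mathsf{Risk}_n\to0$ if and only if $\bar x\to0$.*

The same rate is available when the baseline covariance has finitely many unknown linear parameters.

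**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $S$ lies in a known $m$-dimensional linear space $\mathcal V$ of symmetric matrices. There is an estimator $\tilde\tau$, computed from $(Y_1,Y_2,G,\mathcal V,L)$, such that for every $\alpha\in(0,1)$,*
$$\Pr(|\tilde\tau-\tau|>C\omega_n)\le\alpha,$$
*where $C$ depends only on $(L,m,\alpha)$.*

Theorem 3 covers all the positive results below. In each of them, $S$ is a polynomial of fixed degree in a known matrix.

## 3 The Role of Network Geometry

Assumptions 1 and 2 are in force throughout this section. We write $\mathcal L$ for the graph Laplacian.

### 3.1 Spatial Networks and Homophily

**Theorem 4.** *Suppose one of the following conditions holds.*

1. *(Subexponential Growth). Every ball of radius $r$ has at most $v(r)$ units, where $v$ is a fixed function with $\log v(r)=o(r)$. In addition, $|S_{ij}|\le C_0\zeta^{d_n(i,j)}$ for some $\zeta\in(0,1)$.*
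2. *(Gaussian Homophily). The network is arbitrary, and for some $a_0>0$ and $a_1\ge0$ the density of $U$ is proportional to*
$$\exp\Big\{-\frac{a_0}{2}\sum_iu_i^2-\frac{a_1}{2}\sum_{i<j}G_{ij}(u_i-u_j)^2\Big\}.$$

*Then*
$$\mathsf{Gap}_n\ge\frac cn\sum_i|b_i| .$$
*The constant $c>0$ depends only on $(L,v,C_0,\zeta)$ in the first case and only on $L$ in the second. In the first case, the two indistinguishable models can be chosen so that $|T_{ij}|$ decays geometrically in $d_n(i,j)$.*

Compare this with the bias bound for $\hat\tau(G)$. No use of the two waves improves on the worst-case bias of the uncorrected estimator by more than a constant factor.

The first condition is a Gaussian version of the weak dependence that ET use for inference. It makes the confounding term in (1) look like a geometrically decaying peer effect. Thus, on such networks, their finite-range assumption cannot be weakened even to geometric decay at an unspecified rate.

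### 3.2 Expanders

The growth condition in Theorem 4 cannot be omitted, even when baselines more than two steps apart are independent.

**Theorem 5.** *Suppose all degrees are at most $d\ge2$, and the second smallest eigenvalue of $\mathcal L$ is at least $g\in(0,1]$. Let $S=(\mathcal L-gI/2)^2$. Then*
$$\mathsf{Risk}_n\le Cn^{-\kappa},$$
*where $\kappa>0$ depends only on $(d,g)$, and $C$ depends only on $(d,g,L)$.*

This covariance has eigenvalues in $[g^2/4,4d^2]$, so it is compatible with Assumption 1. The network may be irregular and may contain many triangles.

### 3.3 Locally Tree-like Networks

Theorem 5 uses a specially chosen covariance. On regular tree-like networks we can classify all polynomial covariances.

Fix $d\ge3$ and put $q=d-1$. A sequence of $d$-regular networks is *locally tree-like* if, for each $r$, the ball of radius $r$ induces a tree for all but $o(n)$ units.

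**Assumption 3 (Polynomial Covariance).** The network is $d$-regular, and $S=P(G)$ for a fixed polynomial $P$ of degree $m\ge1$ that is positive on $[-d,d]$. Let $G_\infty$ be the adjacency operator of the infinite $d$-regular tree, and let $k_s$ be the entry of $P(G_\infty)^{-1}$ for two nodes at distance $s$. We require $k_1\ne0$.

The last requirement only excludes the case in which there is asymptotically no bias to remove.

**Theorem 6.** *Suppose Assumption 3 holds on a locally tree-like sequence of networks. Then $\mathsf{Risk}_n\to0$ if and only if $P$ has a complex zero $z$ with*
$$\frac{(\mathrm{Re}\,z)^2}{d^2}+\frac{(\mathrm{Im}\,z)^2}{(d-2)^2}\le1.\tag{5}$$
*If there is no such zero, then $\liminf_n\mathsf{Gap}_n>0$.*

For $z\notin[-2\sqrt q,2\sqrt q]$, let $w(z)$ be the solution of $w+q/w=z$ with $|w|>\sqrt q$. Define
$$R=\min\{|w(z)|:P(z)=0\}.$$
The map $w\mapsto w+q/w$ sends the circle $|w|=q$ onto the boundary of (5). A zero satisfying (5) therefore exists exactly when $R\le q$.

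The threshold has a simple interpretation. Distant baselines are independent of the ego's baseline, but they become relevant once we adjust for the units in between. On the tree, their first-stage weights decay at the exponential rate $R^{-s}$, while their number grows like $q^s$.

Our main result gives the resulting rate.

**Theorem 7.** *Let the network be uniformly distributed among simple $d$-regular graphs on $n$ units. Suppose Assumption 3 holds with $R<q$, and put*
$$\kappa=1-\frac{\log R}{\log q}\in\Big(0,\frac12\Big).$$
*For every $\eta>0$, with probability tending to one, both $\mathsf{Risk}_n$ and $\mathsf{Gap}_n$ lie between $n^{-\kappa-\eta}$ and $n^{-\kappa+\eta}$.*

**Example (Shared Contexts).** Let $U=(I+G)\xi$, where $\xi$ is standard normal, and let $\sigma_i=\sigma$. Each unit generates a contextual shock and shares it with its peers. Here $P(\lambda)=(1+\lambda)^2+\sigma^2$.

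On a bipartite $d$-regular network, the spectral measure $\nu_i$ at each unit is symmetric with second moment $d$. Hence
$$b_i=\int\frac{\lambda}{P(\lambda)}\,d\nu_i=-\int\frac{2\lambda^2}{P(\lambda)P(-\lambda)}\,d\nu_i\le-\frac{2d}{P(d)^2}.$$
On a square torus with even side length, Theorem 4 then rules out consistency for every $\sigma>0$.

The same calculation on the infinite tree shows that $k_1\ne0$. By Theorem 6, consistency on locally tree-like networks holds exactly when
$$\sigma^2\le(d-2)^2(1-d^{-2}).$$
For $\sigma=1$, we obtain the following.

| Network | Degree | Minimax risk |
|---|---|---|
| Square torus | 4 | bounded away from zero |
| Random regular | 3 | bounded away from zero |
| Random regular | 4 | $n^{-\kappa+o(1)}$, $\kappa\approx0.23$ |
| Random regular | 8 | $n^{-\kappa+o(1)}$, $\kappa\approx0.40$ |

More generally, $U=(aI+G)\xi$ with $a>0$ gives $k_1\neq0$ and zeros $-a\pm\mathrm i\sigma$. As $a$ and $\sigma$ vary, every $\kappa\in(0,1/2)$ occurs. $\Box$

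## 4 Extension: Selecting Negative Control Exposures

ET ask, in connection with their auxiliary-variable design, how much can be gained from a large number of NCEs. In the present design, the optimal rate depends on using very distant ones.

**Theorem 8.** *In the setting of Theorem 7, fix $\alpha\in(0,1)$ and $\eta>0$. With probability tending to one, there are two linear Gaussian models satisfying Assumptions 1 and 2 with the following properties.*

1. *They give the same law to $Y_1$ and the same law to $Y_2$.*
2. *They give the same value to $\mathrm{Cov}(Y_{i2},Y_{j1})$ whenever $d_n(i,j)\le\alpha\log_qn$.*
3. *Their ACPEs differ by at least $n^{-\alpha\kappa-\eta}$.*

Consider moment conditions that use a linear bridge, with covariates and NCEs that are linear in the baselines within distance $\alpha\log_qn$. They have the same population values in both models, so they cannot deliver the rate in Theorem 7. Such conditions must reach distance $(1-o(1))\log_qn$, which is the typical distance between two randomly chosen units.

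## 5 Concluding Remarks

We have determined, for a Gaussian baseline, what remains of the two-wave double negative control design when influence has bounded size but unlimited range. The answer depends on the network. The same local confounder can be impossible to remove on a lattice and removable at a polynomial rate on a random network of the same degree.

The results concern the two waves alone, so the lower bounds do not apply when valid auxiliary negative controls are also measured. The upper bounds use a scalar confounder, known means, and a covariance that is known or lies in a known finite-dimensional space. Open questions include discrete behaviors, limiting distributions, and networks that grow exponentially without being expanders.

---

# Supplementary Materials

We use two standard facts about $X\sim\mathsf{Normal}(0,\Sigma)$ and a continuously differentiable function $f$ whose gradient has polynomial growth.

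- Stein's identity: $\mathbb E\{Xf(X)\}=\Sigma\,\mathbb E\nabla f(X)$.
- The Gaussian Poincaré inequality: $\mathrm{Var}f(X)\le\|\Sigma\|\,\mathbb E\|\nabla f(X)\|_2^2$.

The constants $c$ and $C$ do not depend on $n$ and may change from line to line.

## A Identification

### A.1 Proof of Lemma 1

Put $V=KY_1$. Then $\mathrm{Cov}(Y_1,V)=I$ and $\mathrm{Cov}(U,V)=(S-D)K=I-DK$. Stein's identity for $(Y_1,U)$ gives
$$\mathbb E\{F_i(Y_1,U_i)V_j\}=T_{ij}+\beta_i(I-DK)_{ij}.$$
Assumption 2.1 gives $\mathbb E(e_iV_j)=0$, which proves (1). Assumption 2.2 gives $|\beta_i|\le L$.

Because $G_{ii}=0$, it follows that
$$n\{\mathbb E\hat\tau(M)-\tau\}=\langle M-G,\,T+\mathrm{diag}(\beta)\rangle-\sum_i\beta_i\sigma_i^2(MK)_{ii}.$$
Each row of $T+\mathrm{diag}(\beta)$ has $\ell^1$ norm at most $2L$, and $\sigma_i^2\le L$. This proves (2) as well. $\Box$

### A.2 A Pair of Models

All of our lower bounds use the following construction. Put $\theta=1/(4\sqrt L)$.

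**Lemma 2.** *Let $\Theta$ satisfy $\max_i\|\Theta_i\|_1\le1$ and $\|\Theta\|\le2L$. Let $\Gamma$ be diagonal with entries in $[-1,1]$. Let $e\sim\mathsf{Normal}(0,I)$ be independent of $(U,\varepsilon)$. Then the two models*
$$Y_2(y)=\pm\theta\{\Theta y-\Gamma D^{-1}(y-U)\}+e\tag{A.1}$$
*satisfy Assumption 2 and have ACPEs $\pm\theta\langle G,\Theta\rangle/n$. The Kullback–Leibler divergence between their observed laws is at most $\|\Theta-\Gamma K\|_F^2/8$.*

**Proof.** Since $\Gamma D^{-1}$ is diagonal, the $i$th response involves $U$ only through $U_i$. The Jacobian has norm at most $\theta(2L+L+L)\le L$. The effect matrix is $T=\pm\theta(\Theta-\Gamma D^{-1})$, whose rows have $\ell^1$ norm at most $\theta(1+L)\le L$. Its diagonal does not contribute to $\tau$.

The law of $Y_1$ is the same in both models, and $\mathbb E(\varepsilon\mid Y_1)=DKY_1$. Given $Y_1$, the vector $Y_2$ is therefore Gaussian with mean $\pm\theta(\Theta-\Gamma K)Y_1$. Its conditional covariance is the same for both signs and is at least $I$. The divergence is thus at most
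$$2\theta^2\,\mathbb E\|(\Theta-\Gamma K)Y_1\|_2^2\le2\theta^2L\|\Theta-\Gamma K\|_F^2=\|\Theta-\Gamma K\|_F^2/8.\qquad\Box$$

### A.3 Proof of Theorem 1

By (2), the bias of $\hat\tau(M^\circ)$ is at most $2L\bar x$. Two models with the same observed law give this estimator the same expectation. Their ACPEs therefore differ by at most $4L\bar x$.

For the lower bound, take
$$\Gamma_{ii}=\frac{\mathrm{sgn}(b_i)}{L\Lambda_i},\qquad\Theta=\Gamma K.\tag{A.2}$$
Since $\Lambda_i\ge K_{ii}\ge1/L$, we have $|\Gamma_{ii}|\le1$. Also $\|\Theta_i\|_1\le1/L$, $\|\Theta\|\le L$, and $\langle G,\Theta\rangle/n=\bar x/L$. By Lemma 2, the two observed laws coincide, while the ACPEs differ by $2\theta\bar x/L$. $\Box$

## B Minimax Risk

### B.1 Proof of Theorem 2

**Upper bound.** Write $F$ for the random vector $\{F_i(Y_1,U_i)\}_{i\le n}$, which has mean zero. The covariance of $(Y_1,U)$ has norm at most $2L$. Applying the Poincaré inequality to linear combinations of $F$ gives
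$$\|\mathbb EFF^\top\|\le2L^3,\qquad\|\mathbb EY_2Y_2^\top\|\le2L^3+L.\tag{A.3}$$

We have $n\hat\tau(M)=F^\top MKY_1+e^\top MKY_1$, and
$$\mathbb E\|MKY_1\|_2^2=\mathrm{tr}(MKM^\top)\le L\|M\|_F^2.$$
By Assumption 2.1, the second term has variance at most $L^2\|M\|_F^2$.

The gradient of the first term with respect to $(Y_1,U)$ has norm at most $L\|MKY_1\|_2+L\|M^\top F\|_2$. By the Poincaré inequality and (A.3), its variance is at most $C\|M\|_F^2$.

Together with (2), these bounds give
$$\mathbb E|\hat\tau(M)-\tau|\le C\,\Phi_K(M)\quad\text{for every nonrandom }M.\tag{A.4}$$

**Lower bound.** Let $\mathcal X$ be the compact convex set of triples $(\Theta,\Gamma,\Delta)$ such that $\max_i\|\Theta_i\|_1\le1$, $\Gamma$ is diagonal with entries in $[-1,1]$, and $\|\Delta\|_F\le1$. By duality of norms,
$$n\Phi_K(M)=\max_{\mathcal X}\big\{\langle G,\Theta\rangle+\langle M,\Gamma K+\Delta-\Theta\rangle\big\}.$$
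The expression in braces is continuous and affine in each argument. Since $\mathcal X$ is compact and convex, we may exchange the infimum over $M$ with the maximum (Sion, 1958). The inner infimum is $-\infty$ unless $\Theta=\Gamma K+\Delta$.

Some triple in $\mathcal X$ therefore satisfies
$$\Theta=\Gamma K+\Delta,\qquad\langle G,\Theta\rangle=n\omega_n.$$
Here $\|\Theta\|\le L+1\le2L$, so Lemma 2 applies. The two models have ACPEs $\pm\theta\omega_n$ and divergence at most $1/8$.

By Pinsker's inequality, their total variation distance is at most $1/4$. For every estimator, integrating against the smaller of the two densities gives
$$\mathbb E_+|\hat\tau-\theta\omega_n|+\mathbb E_-|\hat\tau+\theta\omega_n|\ge\tfrac34\cdot2\theta\omega_n .$$
Thus $\mathsf{Risk}_n\ge3\theta\omega_n/4$.

**Proof of (4).** The triple given by (A.2) and $\Delta=0$ belongs to $\mathcal X$. Hence $\Phi_K(M)\ge\bar x/L$ for every $M$.

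In the other direction,
$$\Phi_K(M^\circ)\le\bar x+\frac{\|G\|_F}{n}+\Big(\frac1n\sum_ix_i^2\Big)^{1/2},\qquad\|G\|_F^2=n\bar d.$$
The inequalities $\bar x^2\le n^{-1}\sum_ix_i^2\le\bar x$ now give (4) and the final assertion. $\Box$

### B.2 Proof of Theorem 3

We use Le Cam's device of rounding a preliminary estimate to a grid.

Let $\mathcal C$ be a maximal subset of $\{S'\in\mathcal V:L^{-1}I\preceq S'\preceq LI\}$ whose points are at Frobenius distance at least one from each other. For $S'\in\mathcal C$, put $K'=(S')^{-1}$, fix a minimizer $M'$ of $\Phi_{K'}$, and define
$$\hat\tau_{S'}=n^{-1}Y_2^\top M'K'Y_1.$$
Let $\hat S$ be the orthogonal projection of $Y_1Y_1^\top$ onto $\mathcal V$. Let $\tilde S$ be a point of $\mathcal C$ nearest to $\hat S$, and set $\tilde\tau=\hat\tau_{\tilde S}$.

For an orthonormal basis $B_1,\dots,B_m$ of $\mathcal V$,
$$\mathbb E\|\hat S-S\|_F^2=\sum_k\mathrm{Var}(Y_1^\top B_kY_1)\le2mL^2 .$$
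By maximality of $\mathcal C$, we have $\|\tilde S-S\|_F\le1+2\|\hat S-S\|_F$. With probability at least $1-\alpha/2$, the point $\tilde S$ therefore lies within distance $\rho=1+4L\sqrt{m/\alpha}$ of $S$. A volume comparison shows that at most $(2\rho+1)^m$ points of $\mathcal C$ lie in this nonrandom ball.

Fix one such point $S'$. Then $\|K'-K\|_F\le h$, where $h=L^2\rho$. For every $M$,
$$\sum_i|\{M(K'-K)\}_{ii}|\le h\|M\|_F.$$
The criteria $\Phi_K$ and $\Phi_{K'}$ thus differ by a factor of at most $1+h$, and so $\Phi_K(M')\le(1+h)^2\omega_n$.

By the Cauchy–Schwarz inequality and (A.3),
$$\mathbb E|\hat\tau_{S'}-\hat\tau(M')|\le\frac1n\big\{\mathbb E\|M'^\top Y_2\|_2^2\;\mathbb E\|(K'-K)Y_1\|_2^2\big\}^{1/2}\le Ch\,\Phi_K(M').$$
Combining this with (A.4) gives $\mathbb E|\hat\tau_{S'}-\tau|\le C(1+h)^3\omega_n$. Markov's inequality and a union bound over the points in the ball complete the proof. $\Box$

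## C Network Geometry

### C.1 Proof of Theorem 4

By Theorem 1, it suffices to bound $\max_i\Lambda_i$.

**Subexponential growth.** The matrix $S$ is block diagonal over connected components, so we may work in one component. Choose $t>0$ so small that
$$C_0\sum_{r\ge0}v(r)\zeta^r(e^{tr}-1)\le\frac1{2L}.$$
This is possible by dominated convergence.

Fix $j$, and let $W$ be diagonal with $W_{ii}=e^{t\,d_n(i,j)}$. The $(k,l)$ entry of $WSW^{-1}-S$ has modulus at most $|S_{kl}|(e^{t\,d_n(k,l)}-1)$. Its absolute row and column sums, and hence its operator norm, are at most $1/(2L)$.

Since $S\succeq I/L$, it follows that $\|WKW^{-1}\|\le2L$. Reading off the $(i,j)$ entry gives
$$|K_{ij}|\le2Le^{-t\,d_n(i,j)},\qquad\Lambda_i\le2L\sum_rv(r)e^{-tr}<\infty.$$
The models built from (A.2) have $|T_{ij}|\le|K_{ij}|$ for $i\ne j$, so their effects decay geometrically.

**Gaussian homophily.** The precision matrix of $U$ is $Q=a_0I+a_1\mathcal L$. The Woodbury identity gives
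$$K=D^{-1}(I-\Pi),\qquad\Pi=(Q+D^{-1})^{-1}D^{-1}.$$
The matrix $Q+D^{-1}$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and so is $\Pi$.

Since $Q\mathbf 1\ge0$,
$$\Pi\mathbf 1\le(Q+D^{-1})^{-1}(Q+D^{-1})\mathbf 1=\mathbf 1.$$
Hence $\Lambda_i\le2L$. $\Box$

### C.2 Proof of Theorem 5

The matrix $H=I-\mathcal L/d$ is symmetric and stochastic. Its eigenvalues on $\mathbf 1^\perp$ are at most $\lambda=1-g/d$. With $z=1-g/(2d)$, we have $S=d^2(zI-H)^2$.

Let $\mathbf 1_i$ be the $i$th coordinate vector, and put
$$v=(zI-H)^{-1}\mathbf 1_i=d^2(zI-H)K\mathbf 1_i .$$
Then $\|v\|_1\le2d^2\Lambda_i$, so it suffices to bound $\|v\|_1$ from below.

Let $v^-$ be the negative part of $v$. The equation $zv=Hv+\mathbf 1_i$ implies $zv^-\le Hv^-$ coordinatewise. Therefore
$$z\|v^-\|_2^2\le(v^-)^\top Hv^-\le\lambda\|v^-\|_2^2+\|v\|_1^2/n,$$
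which gives $\|v^-\|_2\le\|v\|_1\{n(z-\lambda)\}^{-1/2}$.

Iterating the same equation gives
$$z^{t+1}v=H^{t+1}v+\sum_{r=0}^tz^{t-r}H^r\mathbf 1_i\ \ge\ H^t\mathbf 1_i-H^{t+1}v^- .$$
Sum this over the ball of radius $t$ around $i$. The ball contains all the mass of $H^t\mathbf 1_i$ and has at most $d^{t+1}$ units. Since $\|H\|\le1$, we obtain $z^{t+1}\|v\|_1\ge1-d^{(t+1)/2}\|v^-\|_2$. Hence
$$\frac1{\|v\|_1}\le z^{t+1}+\Big\{\frac{d^{t+1}}{n(z-\lambda)}\Big\}^{1/2}.$$

For $t=\lfloor\frac12\log_dn\rfloor$, the right side is at most $Cn^{-\kappa}$, where $\kappa=\min\{\frac14,\frac12\log_d(1/z)\}$. Since $|b_i|\le dL$, we get $x_i\le Cn^{-\kappa}$ for every $i$. Theorem 2 completes the proof. $\Box$

### C.3 Expansion in Nonbacktracking Walks

On a $d$-regular graph, let $(A_s)_{ij}$ count the nonbacktracking walks of length $s$ from $i$ to $j$. Each row of $A_s$ sums to $N_s$, where $N_0=1$ and $N_s=dq^{s-1}$ for $s\ge1$.

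We have $A_s=p_s(G)$, where $p_0=1$, $p_1=\lambda$, $p_2=\lambda^2-d$, and $p_{s+1}=\lambda p_s-qp_{s-1}$ for $s\ge2$. Equivalently,
$$\sum_{s\ge0}p_s(\lambda)x^s=\frac{1-x^2}{1-\lambda x+qx^2}.\tag{A.5}$$

For real $\lambda$, let $\rho(\lambda)$ be the larger modulus of the two roots of $w^2-\lambda w+q$. This function is continuous, equals $\sqrt q$ on $[-2\sqrt q,2\sqrt q]$, and is at most $q$ on $[-d,d]$. Factoring the denominator in (A.5) gives
$$|p_s(\lambda)|\le2(s+1)\rho(\lambda)^s.\tag{A.6}$$

**Lemma 3.** *Under Assumption 3, the following hold.*

1. *$|k_s|\le C(s+1)^mR^{-s}$, and $1/P(\lambda)=\sum_sk_sp_s(\lambda)$ whenever $\rho(\lambda)<R$.*
2. *Any $m$ consecutive nonnegative integers include an $s$ with $|k_s|\ge cR^{-s}$.*
3. *On a locally tree-like sequence, for each $s$ and $\eta>0$, all but $o(n)$ units satisfy $|K_{ij}-k_s|\le\eta$ for all $j\in\mathcal N(i;s)$. In particular, $n^{-1}\sum_i|b_i-dk_1|\to0$.*

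**Proof.** Setting $x=1/w(z)$ in (A.5) gives
$$\frac1{z-\lambda}=\sum_{s\ge0}\frac{w(z)^{-s}}{w(z)-w(z)^{-1}}\,p_s(\lambda),$$
locally uniformly in $z$ where $|w(z)|>\rho(\lambda)$.

Expand $1/P$ in partial fractions, and differentiate this series in $z$ to handle repeated zeros. For $\rho(\lambda)<R$, this expresses $1/P(\lambda)$ as a series in $p_s(\lambda)$ with coefficients
$$\sum_{z:P(z)=0}\pi_z(s)\,w(z)^{-s}.\tag{A.7}$$
Since $w'(z)\ne0$, each $\pi_z$ is a nonzero polynomial of degree exactly $m_z-1$, where $m_z$ is the multiplicity of $z$.

The series converges uniformly on $[-2\sqrt q,2\sqrt q]$, which is the spectrum of $G_\infty$. The operator $p_s(G_\infty)$ is the indicator matrix of distance $s$. The coefficient (A.7) therefore equals $k_s$, and part 1 follows.

For part 2, choose a zero $z_0$ with $|w(z_0)|=R$, and let $\mathsf E$ be the shift $k_s\mapsto k_{s+1}$. Apply to (A.7) the operator
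$$\{\mathsf E-w(z_0)^{-1}\}^{m_{z_0}-1}\prod_{z\ne z_0}\{\mathsf E-w(z)^{-1}\}^{m_z}.$$
Distinct zeros have distinct values of $w$, so the result is a nonzero constant times $w(z_0)^{-s}$. The result is also a fixed linear combination of $k_s,\dots,k_{s+m-1}$. This proves part 2.

For part 3, choose a polynomial $Q$ within $\eta/2$ of $1/P$ on $[-d,d]$. Replacing $1/P$ by $Q$ changes each matrix entry by at most $\eta/2$, both on the network and on the tree. If the ball of radius $\max(s,\deg Q)$ around $i$ induces a tree, then $Q(G)_{ij}$ equals its value on the infinite tree. The assertion about $b_i$ follows by taking $s=1$ and using $|b_i|\le dL$. $\Box$

### C.4 Proof of Theorem 6

Suppose $R\le q$. By Lemma 3.2, $\sum_s|k_s|N_s=\infty$. Apply Lemma 3.3 to a long finite partial sum. For any fixed $B$, this shows that all but $o(n)$ units have $\Lambda_i\ge B$. Since $|b_i|\le dL$ and $x_i\le1$, we obtain $\bar x\to0$. Theorem 2 then gives $\mathsf{Risk}_n\to0$.

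Suppose $R>q$. Lemma 3.1 now applies on all of $[-d,d]$. Hence $K=\sum_sk_sA_s$, and
$$\Lambda_i\le\sum_s|k_s|N_s<\infty.$$
By Lemma 3.3 and $k_1\ne0$, we have $\liminf\bar x>0$. Theorems 1 and 2 show that neither $\mathsf{Gap}_n$ nor $\mathsf{Risk}_n$ has lower limit zero. $\Box$

### C.5 Neighborhood Growth

The next lemma is an exploration argument of the kind used by Bollobás and Fernandez de la Vega (1982).

Fix $\delta\in(0,1/4)$. Call unit $i$ *good* if
$$|\mathcal N(i;s)|\ge(1-n^{-\delta/3})N_s\quad\text{for all }s\le(1-\delta)\log_qn .$$

**Lemma 4.** *In a uniformly random $d$-regular network, with probability tending to one, at most $n^{3\delta}$ units are not good. The network is also locally tree-like in probability.*

**Proof.** Give each unit $d$ half-edges, and match all half-edges uniformly. The result is simple with probability bounded away from zero, and is uniform conditional on being simple (Bollobás, 1980). It therefore suffices to work in this model.

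Explore from $i$ in rounds. In round $s$, take the unmatched half-edges of the units at distance $s-1$ one at a time, and reveal their partners. Call a step a *collision* if the partner belongs to a unit already discovered.

Let $X_s$ count the collisions in round $s$, and put $n_s=|\mathcal N(i;s)|$. Round $s$ has at most $N_s$ steps. For $s\le(1-\delta)\log_qn$, each step is a collision with conditional probability at most $CN_s/n$.

After round $s\ge1$, the units at distance $s$ have at least $qn_s-X_s$ unmatched half-edges. In the next round, a collision uses at most two of them. Every other step uses one and discovers a new unit. Hence
$$n_1\ge d-2X_1,\qquad n_{s+1}\ge qn_s-X_s-2X_{s+1},$$
and so
$$\frac{n_s}{N_s}\ge1-3\sum_{r=1}^s\frac{X_r}{N_r}.$$

The probability of any collision in the rounds with $N_s\le n^\delta$ is at most $Cn^{2\delta-1}$.

For each remaining round, put $k=\lceil n^{-\delta/2}N_s\rceil\ge n^{\delta/2}$. For large $n$,
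$$\Pr(X_s\ge k)\le\binom{N_s}{k}(Cn^{-\delta})^k\le(Cn^{-\delta/2})^k\le n^{-2}.$$
Outside these events, $n_s/N_s\ge1-3n^{-\delta/2}\log_qn\ge1-n^{-\delta/3}$ for large $n$.

Thus $i$ fails to be good with probability at most $Cn^{2\delta-1}$, and Markov's inequality gives the first claim. For fixed $r$, a collision in the first $r+1$ rounds has probability $O(1/n)$. This gives the second claim. $\Box$

### C.6 Proof of Theorem 7

We use the following theorem of Friedman (2008). For each $\epsilon>0$, with probability tending to one, all eigenvalues of $G$ on $\mathbf 1^\perp$ have modulus at most $2\sqrt q+\epsilon$. Letting $\epsilon$ decrease slowly, we may assume that all these eigenvalues satisfy $\rho(\lambda)\le\sqrt q+o(1)$. All terms $n^{o(1)}$ below are uniform in the unit $i$.

**Truncation.** For an integer $t\le\log_qn$, put $K^{(t)}=\sum_{s\le t}k_sA_s$. By Lemma 3.1,
$$\|K^{(t)}_i\|_1\le\sum_{s\le t}|k_s|N_s\le n^{o(1)}(q/R)^t.\tag{A.8}$$

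Let $J=\mathbf 1\mathbf 1^\top/n$. The series in Lemma 3.1 converges on $\mathbf 1^\perp$. Treating the constant vector separately, we obtain
$$K-K^{(t)}=\Big\{\frac1{P(d)}-\sum_{s\le t}k_sN_s\Big\}J+\sum_{s>t}k_sA_s(I-J).$$
The coefficient of $J$ has modulus at most $n^{o(1)}(q/R)^t$. By (A.6) and $R>\sqrt q$, the last sum has operator norm at most $n^{o(1)}(\sqrt q/R)^t$.

For every set $\mathcal Q$ of units, the Cauchy–Schwarz inequality then gives
$$\sum_{j\in\mathcal Q}|K_{ij}-K^{(t)}_{ij}|\le n^{o(1)}\Big(\frac qR\Big)^t\Big\{\frac{|\mathcal Q|}{n}+\Big(\frac{|\mathcal Q|}{q^t}\Big)^{1/2}\Big\}.\tag{A.9}$$

**Lower bounds on the risk and the gap.** Take $t=\lfloor\log_qn\rfloor$, and let $\mathcal Q$ contain all units. Equations (A.8) and (A.9) give $\Lambda_i\le n^{\kappa+o(1)}$ for every $i$.

By Lemmas 3.3 and 4, $n^{-1}\sum_i|b_i|\to d|k_1|>0$ in probability. Hence $\bar x\ge n^{-\kappa-o(1)}$. Theorems 1 and 2 give both lower bounds.

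**Upper bounds on the risk and the gap.** Fix $\delta\in(0,1/4)$, and let $i$ be good. Put $t=\lfloor(1-\delta)\log_qn\rfloor$. By Lemma 3.2, we can choose
$$s=(1-7\delta/6)\log_qn+O(1)\quad\text{with}\quad|k_s|\ge cR^{-s}.$$
Then $q^{t-s}$ is of order $n^{\delta/6}$. We bound the weight of $K_i$ on $\mathcal Q=\mathcal N(i;s)$ from below by considering the walks of each length.

- For $r<s$, row $i$ of $A_r$ vanishes on $\mathcal Q$.
- Row $i$ of $A_s$ is at least one on $\mathcal Q$, and $|\mathcal Q|\ge N_s/2$.
- For $s<r\le t$, row $i$ of $A_r$ is nonnegative, sums to $N_r$, and is at least one on $\mathcal N(i;r)$. Since $i$ is good, its sum over $\mathcal Q$ is at most $n^{-\delta/3}N_r$.

It follows that
$$\sum_{j\in\mathcal Q}|K^{(t)}_{ij}|\ge\frac{|k_s|N_s}{2}-n^{-\delta/3}\sum_{s<r\le t}|k_r|N_r\ge\Big(\frac qR\Big)^s\{c-n^{-\delta/6+o(1)}\}.$$

Since $|\mathcal Q|\le Cq^s$, the right side of (A.9) is at most
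$$n^{o(1)}\Big(\frac qR\Big)^s\Big\{\frac{q^t}{n}+\Big(\frac{\sqrt q}{R}\Big)^{t-s}\Big\}.$$
Both terms in braces are bounded by fixed negative powers of $n$. For large $n$, every good unit therefore satisfies
$$\Lambda_i\ge c(q/R)^s\ge c\,n^{\kappa(1-7\delta/6)}.$$

For the remaining units, use $x_i\le1$. Lemma 4 gives
$$\frac1n\sum_ix_i^2\le Cn^{-2\kappa(1-7\delta/6)}+n^{3\delta-1}.$$
Since $2\kappa<1$ and $\delta$ can be arbitrarily small, Theorems 1 and 2 give both upper bounds. $\Box$

### C.7 Proof of Theorem 8

Put $r=\lfloor\alpha\log_qn\rfloor$. Let $K^\ast$ agree with $K$ when $d_n(i,j)\le r+m$ and vanish otherwise. Define $\Lambda^\ast=\max_i\|K^\ast_i\|_1$.

Apply (A.8) and (A.9) with $t=r+m$, taking $\mathcal Q$ to be the ball of radius $t$ around $i$. With probability tending to one,
$$1/L\le\Lambda^\ast\le n^{\alpha\kappa+o(1)}.$$
Since $K^\ast$ is symmetric, $\|K^\ast\|\le\Lambda^\ast$. Lemma 2 therefore applies with
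$$\gamma=\frac1{L\Lambda^\ast},\qquad\Gamma=\gamma I,\qquad\Theta=\gamma K^\ast.$$

The two models in (A.1) give $Y_1$ the same law. They also give $Y_2$ the same centered Gaussian law. Their cross-covariance matrices are
$$\mathrm{Cov}(Y_2,Y_1)=\pm\theta\gamma(K^\ast S-I).$$
We have $S_{lj}=0$ whenever $d_n(l,j)>m$. For $d_n(i,j)\le r$, it follows that $(K^\ast S)_{ij}=(KS)_{ij}=I_{ij}$. These cross-covariances thus vanish in both models.

Finally, the ACPEs are $\pm\theta\gamma\,n^{-1}\sum_ib_i$, and $n^{-1}\sum_ib_i\to dk_1\ne0$ in probability. They therefore differ by at least $n^{-\alpha\kappa-\eta}$ with probability tending to one. $\Box$
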